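# On the strong convergence of the Krasnoselskii iterative process for filtration problems with a limiting gradient: a sign condition and smooth counterexamples

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the Krasnoselskii process $j_pu_{n+1}=j_pu_n-\tau(Au_n-f)$ in $W_0^{1,p}(\Omega)$, where $\Omega\subset\mathbb R^d$ is a bounded domain and $1<p<\infty$. Here $j_p=-\Delta_p$, the operator $A$ describes filtration with a limiting gradient and a continuous law of growth $p-1$, and $\tau$ satisfies a step size restriction. We prove that the process converges strongly to a solution, from every starting point, whenever the points at which $f$ changes sign form a Lebesgue null set. This hypothesis cannot be omitted. If $d\ge2$ and the law is smooth from the limiting gradient onwards, then for each starting point in a nonempty open set there is an arbitrarily small $f\in C_c^\infty(\Omega)$ for which no subsequence converges strongly. For $p=2$ this gives weak but not strong convergence of Krasnoselskii iterates for a classical constant coefficient equation with smooth data. Both results hold for all minimizing, Fejér monotone methods whose iterates depend continuously on $f$.

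**MSC:** 47H05; 47J25; 35J70; 76S05

**Keywords:** Krasnoselskii iterative process; generalized duality mapping; filtration with a limiting gradient; Fejér monotone sequences; strong convergence

## 1 Introduction and preliminaries

Let $\Omega$ be a bounded domain in $\mathbb R^d$, let $1<p<\infty$, and let $q=p/(p-1)$. Let $X=W_0^{1,p}(\Omega)$, with norm $\|u\|_X=\|\nabla u\|_{L^p}$, dual $X^*$, and duality pairing $\langle\cdot,\cdot\rangle$. We write $\rightharpoonup$ for weak convergence, $|E|$ for Lebesgue measure, $t_\pm=\max\{\pm t,0\}$, and $\operatorname{med}$ for the median of three numbers. The letter $C$ denotes constants that may change from line to line.

The generalized duality mapping of $X$ is $j_p=-\Delta_p$, that is,
$$\langle j_pu,v\rangle=\int_\Omega|\nabla u|^{p-2}\nabla u\cdot\nabla v\,dx .$$
It is a homeomorphism of $X$ onto $X^*$.

**Definition 1.1** A *filtration law* is a continuous function $g:[0,\infty)\to[0,\infty)$ that vanishes on $[0,1]$, is strictly increasing on $[1,\infty)$, and satisfies
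$$c_*t^{p-1}-C_*\le g(t)\le C_*t^{p-1},\qquad t\ge0,\tag{1.1}$$
for some $c_*,C_*>0$. The law is *smooth* if its restriction to $[1,\infty)$ is of class $C^\infty$, with one-sided derivatives at $1$.

The limiting gradient has been normalized to $1$. Fix a filtration law, and put $a(\xi)=g(|\xi|)\xi/|\xi|$ and $a(0)=0$. Given $f\in X^*$, the stationary filtration problem is to find a pressure $u\in X$ such that
$$Au:=-\operatorname{div}a(\nabla u)=f.\tag{1.2}$$
See [1, 2] for this problem, and [3] for the same equation in congested transport.

The solution set $S_f$ of (1.2) is the nonempty set of minimizers of the convex coercive functional
$$F(u)=\int_\Omega G(|\nabla u|)\,dx-\langle f,u\rangle,\qquad G(t)=\int_0^tg(s)\,ds .$$
Put $W(\xi,\eta)=G(|\xi|)-G(|\eta|)-a(\eta)\cdot(\xi-\eta)\ge0$. Then
$$W(\xi,\eta)=0\iff a(\xi)=a(\eta)\iff \xi=\eta\ \text{ or }\ \max\{|\xi|,|\eta|\}\le1,\tag{1.3}$$
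and
$$F(v)-F(u)=\int_\Omega W(\nabla v,\nabla u)\,dx,\qquad u\in S_f,\ v\in X.\tag{1.4}$$
Hence all solutions have the same *flux* $a(\nabla u)$. The pressure is in general not unique in the stagnation zone, where the flux vanishes.

We consider the iterative process
$$j_pu_{n+1}=j_pu_n-\tau(Au_n-f),\qquad n\ge0,\quad u_0\in X,\tag{1.5}$$
where the step size $\tau>0$ is such that
$$t\mapsto t^{p-1}-\tau g(t)\ \text{ is nondecreasing on }[0,\infty).\tag{1.6}$$
For $p=2$, (1.5) is the Krasnoselskii process [4] $u_{n+1}=(1-\tau)u_n+\tau Tu_n$ for the mapping $Tu=u-j_2^{-1}(Au-f)$.

**Example 1.1** For every $p>1$, the law $g(t)=(t^{p-1}-1)_+$ is smooth and satisfies (1.6) for $0<\tau\le1$. For $p\ge2$, the law $g(t)=(t-1)_+^{p-1}$ satisfies (1.6) for $0<\tau\le1$, and it is smooth if $p$ is an integer. For $p=2$ both reduce to the classical law $g(t)=(t-1)_+$, and $T$ is then nonexpansive.

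Saddeek and Ahmed [5] studied the weak convergence of a closely related process and applied it to filtration with a limiting gradient. Saddeek [6, 7] then sought strong convergence. In particular, Theorem 3.1 of [7] states that (1.5) converges strongly for a class of potential pseudomonotone operators. We shall see in Remark 3.1 that this statement needs a further hypothesis.

For $p=2$, weak convergence of (1.5) follows from Opial's argument [8]. The standard criteria for strong convergence require strong monotonicity, compactness, oddness, or a solution set with nonempty interior (see the survey [9]). In general none of these is available for (1.2). For $p\ne2$ even the usual proof of weak convergence fails, since $j_p$ is not weakly sequentially continuous.

Iterations that converge weakly but not strongly were constructed by Genel and Lindenstrauss [10], Güler [11], and Hundal [12]; see Bauschke and Tung [13] for a recent simplification and further references. In these examples the operator or convex set is designed for the purpose. They do not decide what happens for a prescribed differential operator such as $A$.

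The Bregman distance associated with $j_p$ is
$$D(z,w)=\tfrac1p\|z\|_X^p+\tfrac1q\|w\|_X^p-\langle j_pw,z\rangle\ge0 .$$
For $p=2$ it equals $\frac12\|z-w\|_X^2$.

**Definition 1.2** Let $f\in X^*$.

(i) The *sign change set* $\Sigma(f)$ consists of the points of $\Omega$ that have no neighbourhood on which the distribution $f$ is nonnegative or nonpositive.

(ii) A sequence $\{u_n\}\subset X$ is a *Fejér approximation* for $f$ if $F(u_n)\to\min F$ and (compare [14])
$$D(z,u_{n+1})\le D(z,u_n),\qquad z\in S_f,\ n\ge0 .$$

(iii) A *Fejér method* starting at $u_0\in X$ is a sequence of continuous mappings $u_n:X^*\to X$, with $u_0(\cdot)\equiv u_0$, such that $\{u_n(f)\}$ is a Fejér approximation for every $f\in X^*$.

If $f$ is a signed measure, then $\Sigma(f)=\operatorname{supp}f^+\cap\operatorname{supp}f^-$. Thus $|\Sigma(f)|=0$ if $f$ has one sign, if the supports of the sources and the sinks meet in a null set, or if $f$ is real analytic.

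We shall use three known results. The first follows from the uniform convexity of $X$.

**Lemma 1.1** ([15]) *For all $R,\kappa>0$ there is $\varepsilon>0$ such that $\|z\|_X\le R$ and $D(z,w)\le\varepsilon$ imply $\|z-w\|_X\le\kappa$.*

Since
$$D(z,w)\ge\tfrac1q\|w\|_X^p-\|z\|_X\|w\|_X^{p-1},\tag{1.7}$$
a Fejér approximation is bounded. Its weak limit points belong to $S_f$, by weak lower semicontinuity of $F$. By Lemma 1.1, it converges strongly as soon as one of its subsequences does.

**Lemma 1.2** (De Giorgi's estimate; [16], Chapter 7) *Let $v\in W^{1,p}(B_\rho)$, where $B_\rho$ is a ball of radius $\rho$. Suppose that, for all $k\ge0$ and all balls $B_s(x)\subset B_t(x)\subset B_\rho$ with $s<t$,*
$$\int_{B_s(x)}|\nabla(v-k)_+|^p\le\frac H{(t-s)^p}\int_{B_t(x)}(v-k)_+^p+H\,|\{v>k\}\cap B_t(x)| .$$
*Then, with $C=C(d,p,H)$,*
$$\operatorname*{ess\,sup}_{B_{\rho/2}}v\le C\Bigl(\rho^{-d}\int_{B_\rho}v_+^p\Bigr)^{1/p}+C\rho .$$

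**Lemma 1.3** (Lipschitz truncation; [17], Proposition A.1) *Let $B$ be a ball. For every $w\in W^{1,p}(B)$ and $\lambda>0$ there is a Lipschitz function $v$ on $B$ such that, with $C=C(B,p)$,*
$$\|\nabla v\|_{L^\infty(B)}\le C\lambda,\qquad\int_B|\nabla w-\nabla v|^p\le C\int_{B\cap\{|\nabla w|>\lambda\}}|\nabla w|^p .$$

Our aim is to prove that Fejér approximations converge strongly when $|\Sigma(f)|=0$, and that for $d\ge2$ and a smooth law no smoothness or smallness of $f$ can replace this condition. To our knowledge both results are new, even for $p=2$ and $g(t)=(t-1)_+$.

The proofs draw on several earlier ideas. The convergence proof localizes Moreau's argument [18] for solution sets with nonempty interior. It also uses comparison with cones (compare [19]), Visintin's principle of strong convergence at extreme points [20], and a truncation argument in the spirit of Boccardo and Murat [21]. The counterexample turns the iterates through infinitely many directions by square summable angles, as in [10, 12]. The directions are finer and finer corrugations, reminiscent of those of Nash [22]. The new point is that the turning can be forced by the right-hand side alone.

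## 2 Main results

We begin with the convergence theorem.

**Theorem 2.1** *Let $g$ be a filtration law and let $f\in X^*$. Assume that $|\Sigma(f)|=0$ or that $d=1$. Then every Fejér approximation for $f$ converges strongly in $X$ to a solution of* (1.2).

The sign condition enters through the following lemma.

**Lemma 2.1** *Let $d\ge2$ and $u\in S_f$. Almost every $x_0\in\Omega\setminus\Sigma(f)$ with $|\nabla u(x_0)|<1$ is the centre of a ball on which some $z\in S_f$ is constant.*

*Proof* Almost every $x_0$ is a point of $L^p$ differentiability of $u$ ([23], Theorem 3.4.2). Take such a point and translate it to the origin. With $c=u(0)$, $\xi_0=\nabla u(0)$, and $v(x)=c+\xi_0\cdot x-u(x)$, this means that
$$\Bigl(r^{-d}\int_{B_r}|v|^p\Bigr)^{1/p}=o(r)\qquad\text{as }r\to0.\tag{2.1}$$
Write $|\xi_0|=1-4\kappa$ with $\kappa>0$. Since $a$ is odd, we may replace $(u,f)$ by $(-u,-f)$ and assume that $f\ge0$ on a ball $V\subset\Omega$ centred at $0$. By mollification,
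$$\int a(\nabla u)\cdot\nabla\varphi\,dx\ge0\tag{2.2}$$
for every nonnegative $\varphi\in X$ with compact support in $V$.

First, we bound $v$ from above. By (1.1), there is $c'>0$ such that
$$a(\xi)\cdot(\xi-\xi_0)\ge c'|\xi-\xi_0|^p-C,\qquad|a(\xi)|\le C(|\xi-\xi_0|^{p-1}+1).$$
Take $\varphi=\zeta^p(v-k)_+$ in (2.2), where $0\le\zeta\le1$ is a cutoff function. This gives
$$c'\int_{\{v>k\}}\zeta^p|\nabla v|^p\le C\int_{\{v>k\}}\zeta^p+C\int\zeta^{p-1}(|\nabla v|^{p-1}+1)(v-k)_+|\nabla\zeta| .$$
By Young's inequality, $v$ satisfies the hypothesis of Lemma 1.2 in $V$. Fix $\theta\in(0,1)$ and apply that lemma on the balls of radius $\theta r$ centred in $B_r$. By (2.1),
$$\operatorname*{ess\,sup}_{B_r}v\le C\theta^{-d/p}o(r)+C\theta r .$$
Choosing first $\theta$ and then $r$ small, we obtain $v\le\kappa r$ a.e. in $B_r$.

Next, we show that the flux vanishes near $0$. Let $\psi(x)=c+\kappa r-|x|$. For a.e. $x$ with $r/2\le|x|<r$,
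$$u(x)\ge c-(1-4\kappa)|x|-\kappa r\ge\psi(x).$$
Hence the function $\varphi$ equal to $(\psi-u)_+$ in $B_r$ and to $0$ elsewhere is admissible in (2.2). Therefore
$$0\le\int_{\{\varphi>0\}}a(\nabla u)\cdot(\nabla\psi-\nabla u)\le-\int_{\{\varphi>0\}}g(|\nabla u|)(|\nabla u|-1).$$
It follows that $|\nabla u|\le1$ a.e. on $\{\varphi>0\}$. Thus $|\nabla\varphi|\le2$ a.e., and $\varphi$ has a $2$-Lipschitz representative. By (2.1), its value at $0$ is $\kappa r$. Consequently $\varphi>0$ in $B_{\kappa r/2}$, and $|\nabla u|\le1$ a.e. in that ball.

Now $v$ is Lipschitz near $0$, so (2.1) implies $v(x)=o(|x|)$. Choose $\rho<\kappa r/2$ such that $|u(x)-c|\le(1-2\kappa)|x|$ on $B_\rho$. Define $z=u$ outside $B_\rho$ and
$$z(x)=c+\operatorname{med}\bigl\{-(|x|-\kappa\rho)_+,\ u(x)-c,\ (|x|-\kappa\rho)_+\bigr\},\qquad x\in B_\rho .$$
Then $z=u$ for $|x|\ge\rho/2$, and $z$ is $1$-Lipschitz in $B_\rho$. Hence $z\in X$ and $a(\nabla z)=a(\nabla u)$, so $z\in S_f$. Finally, $z=c$ on $B_{\kappa\rho}$. □

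*Proof of Theorem* 2.1 Let $\{u_n\}$ be a Fejér approximation. It suffices to find a strongly convergent subsequence. Subsequences are again Fejér approximations, so we may assume that $u_n\rightharpoonup u\in S_f$. By (1.4), we may also assume that $W(\nabla u_n,\nabla u)\to0$ in $L^1(\Omega)$ and a.e.

From (1.1) and Young's inequality,
$$|\xi|^p\le C\bigl(W(\xi,\eta)+|\eta|^p+1\bigr).\tag{2.3}$$
Hence $\{|\nabla u_n|^p\}$ is equi-integrable. By Vitali's theorem, it remains to show that a subsequence of $\{\nabla u_n\}$ converges in measure.

First, consider $\Omega_1=\{|\nabla u|\ge1\}$. By (2.3) and (1.3), for a.e. $x$ the sequence $\{\nabla u_n(x)\}$ is bounded, and each of its limit points equals $\nabla u(x)$ or lies in the closed unit ball. Therefore $(|\nabla u_n|^p-|\nabla u|^p)_+\to0$ a.e. in $\Omega_1$, and hence in $L^1(\Omega_1)$. Weak convergence and uniform convexity now give
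$$\nabla u_n\to\nabla u\quad\text{in }L^p(\Omega_1).\tag{2.4}$$

Next, let $B\subset\Omega$ be a ball on which some $z\in S_f$ is constant. If $\varphi$ is $1$-Lipschitz with compact support in $B$, then $z\pm\varphi\in S_f$. Hence, for $m\le n$,
$$0\le D(z\pm\varphi,u_m)-D(z\pm\varphi,u_n)=D(z,u_m)-D(z,u_n)\pm\langle j_pu_n-j_pu_m,\varphi\rangle .$$
Put $\varepsilon_m=D(z,u_m)-\lim_nD(z,u_n)$, so that $\varepsilon_m\to0$. For every Lipschitz $\varphi$ with compact support in $B$ we obtain
$$|\langle j_pu_n-j_pu_m,\varphi\rangle|\le\varepsilon_m\|\nabla\varphi\|_{L^\infty},\qquad m\le n.\tag{2.5}$$

Let $0\le\zeta\in C_c^\infty(B)$, $w_n=u_n-u$, and $\varepsilon>0$. Apply Lemma 1.3 to each $w_n$ with the same $\lambda$, and add a constant to the resulting function $v_n$ so that it has the same mean on $B$ as $w_n$. By equi-integrability and Poincaré's inequality, we can choose $\lambda$ so large that
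$$\|\zeta(w_n-v_n)\|_X\le\varepsilon,\qquad\|\nabla(\zeta v_n)\|_{L^\infty}\le M,$$
with $M$ independent of $n$. Since $\{j_pu_n\}$ is bounded, (2.5) gives
$$|\langle j_pu_n,\zeta w_n\rangle|\le|\langle j_pu_m,\zeta w_n\rangle|+M\varepsilon_m+C\varepsilon .$$
Letting $n\to\infty$, then $m\to\infty$, and then $\varepsilon\to0$, we find that $\langle j_pu_n,\zeta w_n\rangle\to0$.

Since $w_n\to0$ in $L^p(\Omega)$, convexity yields
$$\frac1p\int\zeta\bigl(|\nabla u_n|^p-|\nabla u|^p\bigr)\le\int\zeta|\nabla u_n|^{p-2}\nabla u_n\cdot\nabla w_n=\langle j_pu_n,\zeta w_n\rangle+o(1)\to0 .$$
By uniform convexity, $\nabla u_n\to\nabla u$ in $L^p(\zeta\,dx)$. As $\zeta$ is arbitrary, $\nabla u_n\to\nabla u$ in measure on $B$.

If $d\ge2$ and $|\Sigma(f)|=0$, then by Lemma 2.1 countably many such balls cover almost all of $\Omega\setminus\Omega_1$. Together with (2.4), this proves the theorem in that case.

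Finally, let $d=1$ and $E_k=\{|u'|\le1-1/k\}$. If $\varphi'$ has mean zero, vanishes outside $E_k$, and satisfies $|\varphi'|\le1/k$, then its primitive $\varphi\in X$ satisfies $u\pm\varphi\in S_f$. The argument for (2.5) and duality show that $\{|u_n'|^{p-2}u_n'\}$ is a Cauchy sequence in $L^1(E_k)$ modulo constants. Being bounded, it is relatively compact in $L^1(E_k)$. A diagonal subsequence of $\{u_n'\}$ therefore converges in measure on $\bigcup_kE_k=\Omega\setminus\Omega_1$, and (2.4) completes the proof. □

We now show that the sign condition cannot be dropped when $d\ge2$. For a ball $B$ with $\overline B\subset\Omega$, let $\mathcal D_B$ be the Fréchet space of $C^\infty$ functions supported in $\overline B$.

**Theorem 2.2** *Let $d\ge2$, let $g$ be a smooth filtration law, and let $B$ be a ball with $\overline B\subset\Omega$. There is a nonempty open set $\mathcal O\subset X$ with the following property. For every Fejér method starting at a point of $\mathcal O$, every neighbourhood of $0$ in $\mathcal D_B$ contains a function $f$ such that $\{u_n(f)\}$ has no strongly convergent subsequence in $X$.*

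For the rest of this section, $d\ge2$ and $g$ is smooth. A *box* is an open rectangular parallelepiped of any orientation. The proof uses small fluxes that are compatible with nonnegative pressure slopes in a given direction, but nearly exclude negative average slopes in that direction.

**Definition 2.1** A *ratchet* is a triple $(\Gamma,e,\sigma)$, where $\Gamma$ is a box, $e$ is a unit vector, and $\sigma\in C_c^\infty(\Gamma;\mathbb R^d)$ satisfies $|\sigma|\le g(2)$, with the following property. For every $\xi$ in
$$H_e=\{\xi\in\mathbb R^d:\ |\xi|\le\tfrac12,\ \xi\cdot e\ge0\}$$
there is a Lipschitz function $\rho_{\Gamma,\xi}$ on $\mathbb R^d$, vanishing outside $\Gamma$, such that $a(\xi+\nabla\rho_{\Gamma,\xi})=\sigma$ a.e. in $\Gamma$. One such function is fixed for each $\xi$.

**Lemma 2.2** *Let $0<\delta\le1/10$. Let $Q$ be a box with side $L$ in the direction $e$ and with all other sides equal to $\delta L$. There is a box $\Gamma\subset Q$ with $|\Gamma|\le\delta|Q|$, and there are ratchets $(\Gamma,e,\sigma_\varepsilon)$ for all small $\varepsilon>0$, such that:*

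(i) *$\sigma_\varepsilon\to0$ in $C^\infty$ as $\varepsilon\to0$;*

(ii) *if $u\in W^{1,p}(Q)$ and $a(\nabla u)=\sigma_\varepsilon$ a.e. in $Q$, then $\int_Qe\cdot\nabla u\ge-(7+2\sqrt d)\,\delta|Q|$.*

*Proof* The statement is invariant under rigid motions and under the scaling $u\mapsto\lambda u(\cdot/\lambda)$. We may therefore write $x=(s,x')\in\mathbb R\times\mathbb R^{d-1}$ and assume that $e=(1,0)$, that $L\ge8\delta^{-2}$ is an integer, and that $Q=(0,L)\times(-\delta L/2,\delta L/2)^{d-1}$. Put
$$\Gamma=(0,L)\times(-4,4)^{d-1},\qquad K=[3,L-3]\times\{|x'|\le1\},\qquad\beta=\tfrac12(1-\delta).$$
Then $|\Gamma|\le\delta^{d-1}|Q|\le\delta|Q|$.

For $\xi\in H_e$, let $\psi_\xi:\mathbb R\to\mathbb R$ vanish at $0$ and have the $1$-periodic derivative
$$\psi_\xi'=1\ \text{ on }(0,\beta),\qquad\psi_\xi'=0\ \text{ on }(\beta,1-\beta),\qquad\psi_\xi'=-1+\xi_1/\beta\ \text{ on }(1-\beta,1).$$
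Since $0\le\xi_1\le1/2$, we have $|\psi_\xi'|\le1$. The function $\psi_\xi(s)-\xi_1s$ vanishes at the integers, so its modulus is at most $3/4$. With $r(x)=\operatorname{dist}(x,\mathbb R^d\setminus\Gamma)$, define
$$m_\xi(x)=\operatorname{med}\bigl\{\xi\cdot x-\tfrac12r(x),\ \psi_\xi(s),\ \xi\cdot x+\tfrac12r(x)\bigr\}.$$
This function is $1$-Lipschitz and equals $\xi\cdot x$ outside $\Gamma$. On $K$ we have $r\ge3$ and $|\psi_\xi(s)-\xi\cdot x|\le5/4$, so $m_\xi=\psi_\xi(s)$ there.

Next, we raise the slope slightly above $1$ inside the rising pieces. Choose $0\le\chi\in C_c^\infty\bigl((0,\beta)\times\{|x'|<\frac12\}\bigr)$ with $\chi>0$ on $[\delta,\beta-\delta]\times\{0\}$. Consider the Cauchy problem
$$\partial_s\phi=\bigl(1+\varepsilon\chi-|\nabla_{x'}\phi|^2\bigr)^{1/2},\qquad\phi(0,x')=0,\qquad0\le s\le1 .$$
Its characteristic system, with $\chi$ evaluated at $(s,Y)$, is
$$\dot Y=\frac P{\sqrt{1+\varepsilon\chi-|P|^2}},\qquad\dot P=\frac{\varepsilon\nabla_{x'}\chi}{2\sqrt{1+\varepsilon\chi-|P|^2}},\qquad Y(0)=x',\quad P(0)=0 .$$
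The solution is $(Y,P)=(x',0)$ if $\varepsilon=0$, if $|x'|\ge1/2$, or if $s$ is near $0$. By smooth dependence on parameters, for small $\varepsilon$ the mapping $x'\mapsto Y(s,x')$ is a diffeomorphism for every $s\in[0,1]$. The method of characteristics therefore gives a smooth solution $\phi_\varepsilon$, with
$$|\nabla\phi_\varepsilon|^2=1+\varepsilon\chi .$$
Moreover, $\phi_\varepsilon-s$ vanishes for $|x'|\ge1/2$ and for $s$ near $0$, and tends to $0$ in $C^\infty$.

Let $\zeta(s)$ be smooth, equal to $1$ for $s\le\beta$ and to $0$ for $s\ge1/2$. Extend $\omega_\varepsilon=\zeta(s)(\phi_\varepsilon-s)$ by zero to $\mathbb R^d$, and put
$$\rho_{\Gamma,\xi}(x)=m_\xi(x)-\xi\cdot x+\sum_{i=3}^{L-4}\omega_\varepsilon(s-i,x').$$
On the cylinder $(i,i+\beta)\times\{|x'|<1\}$, where $3\le i\le L-4$, the field $\xi+\nabla\rho_{\Gamma,\xi}$ is the translate of $\nabla\phi_\varepsilon$. On $(i+\beta,i+1-\beta)\times\{|x'|<1\}$ it is the translate of $\nabla\omega_\varepsilon$, whose modulus is less than $1$ for small $\varepsilon$. Almost everywhere else it equals $\nabla m_\xi$.

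Hence $a(\xi+\nabla\rho_{\Gamma,\xi})=\sigma_\varepsilon$, where $\sigma_\varepsilon$ is the sum of the $L-6$ translates of
$$g\bigl(\sqrt{1+\varepsilon\chi}\bigr)(1+\varepsilon\chi)^{-1/2}\nabla\phi_\varepsilon .$$
This field does not depend on $\xi$. Since $g$ is smooth and $g(1)=0$, it belongs to $C_c^\infty(\Gamma;\mathbb R^d)$ and satisfies (i).

To prove (ii), take $\varepsilon$ so small that $|\nabla\phi_\varepsilon|\le1+\delta$ and $\partial_s\phi_\varepsilon\ge1-\delta$. By (1.3), $u$ is $(1+\delta)$-Lipschitz on $\overline Q$, and $\nabla u$ equals the translate of $\nabla\phi_\varepsilon$ near each segment $[i+\delta,i+\beta-\delta]\times\{0\}$. Thus
$$u(L,0)-u(0,0)\ge-(1+\delta)L+2(L-6)(\beta-2\delta)\ge-6\delta L-6\ge-7\delta L .$$
In the cross-section of $Q$ we have $|x'|\le\sqrt d\,\delta L/2$, and hence
$$u(L,x')-u(0,x')\ge-7\delta L-4|x'|\ge-(7+2\sqrt d)\,\delta L .$$
Integration in $x'$ gives (ii). □

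**Lemma 2.3** *Let $U\subset\Omega$ be open, let $e$ be a locally constant unit vector field on $U$ with finitely many values, let $E\subset U$ be measurable, and let $\delta>0$. There are finitely many disjoint boxes $\Gamma_l$, with $\overline{\Gamma_l}\subset U$ and $\sum_l|\Gamma_l|\le\delta$, and ratchets $(\Gamma_l,e|_{\Gamma_l},\sigma_{l,\varepsilon})$ for all small $\varepsilon>0$, such that $\sigma_{l,\varepsilon}\to0$ in $C^\infty$ and*
$$\int_Ee\cdot\nabla u>-\delta\quad\text{whenever }u\in X\text{ and }a(\nabla u)=\sum_l\sigma_{l,\varepsilon}\text{ a.e. in }U.\tag{2.6}$$

*Proof* Choose $\delta'\in(0,1/10]$ with $\bigl((7+2\sqrt d)|\Omega|+2\bigr)\delta'<\delta$. For each value of $e$, take a fine grid of boxes with that direction and with the shape in Lemma 2.2 for the parameter $\delta'$. By regularity of Lebesgue measure, we can select from these grids finitely many disjoint boxes $Q_l$, each with closure in the corresponding level set of $e$, such that $|E\,\triangle\bigcup_lQ_l|\le\delta'$.

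Apply Lemma 2.2 in each $Q_l$. A function $u$ as in (2.6) satisfies $|\nabla u|\le2$ a.e. in $U$. Hence
$$\int_Ee\cdot\nabla u\ge\sum_l\int_{Q_l}e\cdot\nabla u-2\delta'>-\delta .\qquad\square$$

*Proof of Theorem* 2.2 We add ratchets successively. Each new group is so weak that it hardly affects the iterates already selected, but it constrains the solutions that later iterates approach. In this proof the constants $C$ depend only on $p$, $d$, and $\Omega$.

*Step 1. Parameters and corrugations.* Let $Z=\{z\in X:|\nabla z|\le2\text{ a.e.}\}$. By (1.7), there is $R$ such that $z\in Z$ and $D(z,w)\le1$ imply $\|w\|_X\le R$. Let $N\ge2$ be a large integer, to be fixed in Step 4 independently of the method. Put
$$\gamma=\frac\pi{2N},\qquad\gamma_m=2^{-m}\gamma,\qquad b_m=\gamma_m^{2p},\qquad m\ge-1 .$$
Choose $c_m>0$ such that, for every measurable unit vector field $e$ on a measurable set $U\subset\Omega$ and every $w$ with $\|w\|_X\le R$,
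$$\int_U(e\cdot\nabla w)_-\le c_m\quad\Longrightarrow\quad\int_U|\nabla w|^{p-2}(e\cdot\nabla w)_-\le\gamma_m^2.\tag{2.7}$$
To see that this is possible, let $\lambda>1$ and split $U$ according to whether $|\nabla w|$ is below $1/\lambda$, above $\lambda$, or in between. The last integral is then at most $\lambda^{1-p}|\Omega|+R^p/\lambda+\lambda^{|p-2|}c_m$.

Given $m\ge0$ and an open set $U_m\subset B$, let $k=1$ if $m$ is even and $k=2$ if $m$ is odd. Define
$$\begin{aligned}v_m(x)&=\tfrac14\min\{\operatorname{dist}(x_k,h\mathbb Z),\ \operatorname{dist}(x,\mathbb R^d\setminus U_m)\},\\ U_m'&=\{x:\ \operatorname{dist}(x,\mathbb R^d\setminus U_m)>h,\ 2x_k/h\notin\mathbb Z\},\end{aligned}\tag{2.8}$$
where $h>0$ is so small that $|U_m\setminus U_m'|\le b_{m-1}/2$. The function $v_m$ is $\frac14$-Lipschitz and vanishes outside $U_m$. On the open set $U_m'$, the field $4\nabla v_m$ is locally constant and equals the $k$th coordinate vector up to sign.

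Start with $U_0=B$, which defines $v_0$ and $U_0'$, and set
$$\mathcal O=\{u\in X:\ D(v_0,u)<\gamma\}.$$
This set is open and contains $v_0$. Fix a Fejér method starting at $u_0\in\mathcal O$ and a complete metric on $\mathcal D_B$.

*Step 2. States and comparison solutions.* At each moment of the construction we have:

- a finite family $\mathcal R$ of ratchets with disjoint boxes in $B$, together with $\sigma_{\mathcal R}=\sum_{\mathcal R}\sigma$ and $f_{\mathcal R}=-\operatorname{div}\sigma_{\mathcal R}\in\mathcal D_B$;
- an open *free set* $U\subset B$, disjoint from these boxes;
- an index $n$, together with the current iterate $w=u_n(f_{\mathcal R})$;
- a closed ball $\mathcal B\subset\mathcal D_B$ of positive radius centred at $f_{\mathcal R}$.

Initially $\mathcal R=\emptyset$, $U=U_0'$, $n=0$, and $\mathcal B$ lies in the prescribed neighbourhood of $0$. The family $\mathcal R$ will only grow, and $U$ and $\mathcal B$ will only shrink.

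The construction runs through stages $m=0,1,\dots$. At the start of stage $m$, let $U_{m+1}$ be the current free set, define $v_{m+1}$ by (2.8), and replace $U$ by $U_{m+1}'$. During the stage an angle $\theta$ increases from $0$ in steps of $\gamma_m$. The stage ends if and when $\theta=\pi/2$. Put
$$y=\cos\theta\,v_m+\sin\theta\,v_{m+1}\ \text{ in }\Omega,\qquad e=4(\cos\theta\,\nabla v_{m+1}-\sin\theta\,\nabla v_m)\ \text{ in }U.$$
Then $|\nabla y|\le1/2$ a.e. On $U$ the gradients of $v_m$ and $v_{m+1}$ are orthogonal. Hence $|\nabla y|=1/4$ on $U$, and $e$ is a locally constant unit field with at most four values. The function $y$ does not change when one stage ends and the next begins.

Each new ratchet will have its box $\Gamma$ in the current free set and its direction $e_\Gamma$ equal to the current value of $e$ on $\Gamma$. The set $\overline\Gamma$ is then removed from $U$. Suppose that this happens in stage $m$ at the angle $\theta_0$. Then $v_m$ and $v_{m+1}$ are affine on $\Gamma$, and $v_l=0$ on $\Gamma$ for $l\ge m+2$. From that moment on, $y$ is therefore affine on $\Gamma$, and there
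$$e_\Gamma\cdot\nabla y=\begin{cases}\frac14\sin(\theta-\theta_0)&\text{in the rest of stage }m,\\ \frac14\cos\theta\cos\theta_0&\text{in stage }m+1,\\ 0&\text{in all later stages.}\end{cases}$$
Thus $\nabla y|_\Gamma\in H_{e_\Gamma}$ from then on. At every moment we may consequently define
$$z=y+\sum_{\mathcal R}\rho_{\Gamma,\nabla y|_\Gamma}.$$
By Definition 2.1, $a(\nabla z)=\sigma_{\mathcal R}$ a.e. in $\Omega$. Hence
$$z\in Z\cap S_{f_{\mathcal R}},\qquad z=y\ \text{ on }U,\qquad a(\nabla u)=\sigma_{\mathcal R}\ \text{ for all }u\in S_{f_{\mathcal R}}.\tag{2.9}$$

*Step 3. The moves.* In stage $m$, as long as $\theta<\pi/2$, we make one of two moves. Primes denote values after the move.

*Turn.* If $\int_U(e\cdot\nabla w)_-\le c_m$, increase $\theta$ by $\gamma_m$. The objects $\mathcal R$, $U$, $n$, $w$, and $\mathcal B$ are unchanged.

*Insertion.* Otherwise, suppose that this is the $i$th insertion of the whole construction, $i\ge1$. Apply Lemma 2.3 with
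$$E=\{x\in U:\ e\cdot\nabla w<0\},\qquad\delta=\min\{c_m/2,\ 2^{-i-1}b_m\}.$$
Add the resulting ratchets to $\mathcal R$, and remove their closed boxes from $U$. The new right-hand side $f'$ tends to $f_{\mathcal R}$ in $\mathcal D_B$ as $\varepsilon\to0$. Since $u_n(\cdot)$ and $j_p$ are continuous and $Z$ is bounded, we can fix $\varepsilon$ so small that $f'$ is an interior point of $\mathcal B$ and
$$D(\tilde z,u_n(f'))\le D(\tilde z,w)+2^{-i}\gamma\qquad\text{for all }\tilde z\in Z.\tag{2.10}$$

A subsequence of $\{u_l(f')\}_l$ converges weakly to an element of $S_{f'}$. By (2.9), the estimate (2.6) applies to that element. Hence there is $n'>n$ such that $w'=u_{n'}(f')$ satisfies $\int_Ee\cdot\nabla w'>-c_m/2$. Since $\int_Ee\cdot\nabla w<-c_m$, we obtain
$$\|\nabla w'-\nabla w\|_{L^1(\Omega)}\ge c_m/2.\tag{2.11}$$
Finally, choose a closed ball $\mathcal B'\subset\mathcal B$ centred at $f'$, of radius at most $2^{-i}$, such that
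$$\|u_{n'}(\tilde f)-w'\|_X\le2^{-i}\qquad\text{for all }\tilde f\in\mathcal B'.\tag{2.12}$$

The free set loses measure at most $b_m$ during stage $m$. Therefore, throughout that stage,
$$|U_m\setminus U|\le b_{m-1}+b_m,\qquad|B\setminus U|\le\sum_{l\ge-1}b_l.\tag{2.13}$$

*Step 4. The iterate follows the comparison solution.* We estimate the increase of $D(z,w)$ in one move. Assume that $D(z,w)\le1$ before the move, so that $\|w\|_X\le R$. We have
$$D(z',w)-D(z,w)=\int_\Omega\Bigl[\tfrac1p\bigl(|\nabla z'|^p-|\nabla z|^p\bigr)-|\nabla w|^{p-2}\nabla w\cdot(\nabla z'-\nabla z)\Bigr]dx.\tag{2.14}$$
Since $z,z'\in Z$, Hölder's inequality shows that a measurable set $V$ contributes at most $C|V|^{1/p}$ to this integral.

In the $i$th insertion, $z'=z$ outside the new boxes. Using $z'\in S_{f'}$, Fejér monotonicity, and (2.10), we get
$$D(z',w')\le D(z',u_n(f'))\le D(z,w)+C2^{-i/p}\gamma^2+2^{-i}\gamma.\tag{2.15}$$

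Now consider a turn in stage $m$. Outside $U_m$ we have $y=y'=0$. The boxes added before stage $m-1$ lie outside $U_m$, and all other boxes lie inside it. Hence $z'=z$ outside $U_m$. By (2.13), the set $U_m\setminus U$ contributes at most $C\gamma_m^2$ to (2.14). On $U$,
$$|\nabla z'|=|\nabla z|=\tfrac14,\qquad\nabla z'-\nabla z=-(1-\cos\gamma_m)\nabla z+\tfrac14\sin\gamma_m\,e .$$
The integrand in (2.14) is therefore at most $\gamma_m^2|\nabla w|^{p-1}+|\nabla w|^{p-2}(e\cdot\nabla w)_-$ on $U$. The condition for a turn and (2.7) give
$$D(z',w')\le D(z,w)+C\gamma_m^2.\tag{2.16}$$

Initially $D(z,w)=D(v_0,u_0)<\gamma$, and stage $m$ contains at most $\pi/(2\gamma_m)$ turns. So the initial value and all the increments allowed by (2.15) and (2.16) add up to at most $C_1\gamma$, where $C_1=C_1(p,d,\Omega)$.

Let $\kappa=\frac1{12}(|B|/2)^{1/p}$. Fix $N$ so large that $C_1\gamma\le1$, that $\sum_{l\ge-1}b_l\le|B|/2$, and that $D(z,w)\le C_1\gamma$ implies $\|z-w\|_X\le\kappa$ for $z\in Z$. The last requirement can be met by Lemma 1.1. By induction on the moves, at every moment
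$$D(z,w)\le C_1\gamma,\qquad\|z-w\|_X\le\kappa.\tag{2.17}$$

*Step 5. Failure of convergence.* Let $w_i$, $n_i$, and $\mathcal B_i$ be the values after the $i$th insertion. We claim that there are infinitely many insertions and that $\{w_i\}$ is not a Cauchy sequence in $X$.

If some stage $m$ never ends, then from some point on all moves are insertions. The claim follows from (2.11).

Suppose instead that every stage ends, and let $U$ be the free set at the end of stage $m$. On $U$, the function $z$ equals $v_m$ at the start of that stage and $v_{m+1}$ at its end. Moreover, $|U|\ge|B|/2$ and $|\nabla v_{m+1}-\nabla v_m|\ge1/4$ on $U$. These two values of $z$ are therefore at distance at least $3\kappa$ in $X$. By (2.17), the values of $w$ at the start and at the end of each stage are at distance at least $\kappa$. Since $w$ changes only in insertions, the claim follows again.

The nested closed balls $\mathcal B_i$ have a common point $f\in\mathcal D_B$. By (2.12), $\|u_{n_i}(f)-w_i\|_X\le2^{-i}$, so $\{u_n(f)\}$ does not converge strongly. Being a Fejér approximation, it has no strongly convergent subsequence. □

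**Remark 2.1** In Theorem 2.2 we have $\Sigma(f)\subset\overline B$, and $B$ may be arbitrarily small. Thus the hypothesis $|\Sigma(f)|=0$ of Theorem 2.1 cannot be relaxed to $|\Sigma(f)|<\varepsilon$, even for small smooth $f$. We do not claim that it is necessary for each individual $f$.

## 3 Application to the Krasnoselskii process

We now apply Section 2 to (1.5) and to its implicit version, the proximal point process
$$j_pu_{n+1}+\tau(Au_{n+1}-f)=j_pu_n,\qquad n\ge0.\tag{3.1}$$

**Theorem 3.1** *Let $1<p<\infty$ and let $g$ be a filtration law. Let $\{u_n\}$ be generated by* (1.5) *with $\tau$ satisfying* (1.6), *or by* (3.1) *with any $\tau>0$.*

(i) *If $f\in X^*$ and either $|\Sigma(f)|=0$ or $d=1$, then for every $u_0\in X$ the sequence $\{u_n\}$ converges strongly in $W_0^{1,p}(\Omega)$ to a solution of* (1.2).

(ii) *If $d\ge2$ and $g$ is smooth, then for every $u_0$ in a nonempty open subset of $X$ there is $f\in C_c^\infty(\Omega)$, arbitrarily small in $C^\infty$, such that $\{u_n\}$ has no strongly convergent subsequence.*

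*Proof* By Theorems 2.1 and 2.2, it suffices to check that both processes are Fejér methods. We follow the standard argument (see [24]). For every $z\in X$,
$$D(z,u_n)-D(z,u_{n+1})=D(u_{n+1},u_n)+\langle j_pu_n-j_pu_{n+1},u_{n+1}-z\rangle.\tag{3.2}$$

Consider (1.5) first. Each $u_n$ depends continuously on $f$, since $A$, $j_p$, and $j_p^{-1}$ are continuous. By (1.6), the functional $\frac1p\|\cdot\|_X^p-\tau F$ is convex, so
$$D(u_{n+1},u_n)\ge\tau\bigl[F(u_{n+1})-F(u_n)-\langle Au_n-f,u_{n+1}-u_n\rangle\bigr].$$
Inserting this and (1.5) into (3.2), and using the convexity of $F$, we obtain
$$D(z,u_n)-D(z,u_{n+1})\ge\tau\bigl[F(u_{n+1})-F(z)\bigr].\tag{3.3}$$

For (3.1), the mapping $j_p+\tau A$ is continuous, strictly monotone, and coercive, hence bijective. Its inverse is continuous by coercivity, Lemma 1.1, and the inequality
$$D(u,v)\le\langle(j_p+\tau A)u-(j_p+\tau A)v,u-v\rangle .$$
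In this case (3.3) follows directly from (3.2) and the convexity of $F$.

Taking $z\in S_f$ in (3.3) shows that $D(z,u_n)$ is nonincreasing and that $\sum_n(F(u_n)-\min F)<\infty$. Thus $\{u_n\}$ is a Fejér approximation. □

For the classical law the result takes the following form.

**Corollary 3.1** *Let $d\ge2$ and $0<\tau\le1$. Consider in $H_0^1(\Omega)$ the process*
$$-\Delta(u_{n+1}-u_n)=\tau\Bigl[\operatorname{div}\Bigl((|\nabla u_n|-1)_+\frac{\nabla u_n}{|\nabla u_n|}\Bigr)+f\Bigr].$$
*It converges weakly to a solution for all $u_0\in H_0^1(\Omega)$ and $f\in H^{-1}(\Omega)$. The convergence is strong if $|\Sigma(f)|=0$, in particular if $f$ has one sign or is real analytic. There are $u_0,f\in C_c^\infty(\Omega)$ for which it is not strong.*

*Proof* The sequence is Fejér monotone in a Hilbert space and all its weak limit points lie in $S_f$, so it converges weakly by Opial's argument [8]. The rest follows from Theorem 3.1 and the density of $C_c^\infty(\Omega)$ in $H_0^1(\Omega)$. □

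**Remark 3.1** Theorem 3.1 of [7] concerns a pseudomonotone, coercive, potential operator with $\|Au-Av\|_{X^*}\le\|j_pu-j_pv\|_{X^*}$ on a closed convex set $K$. It states that (1.5), with $\tau=1$ when $p=2$, converges strongly to the minimum norm solution if $\sum_nh(u_n)=\infty$, where $h(u)=\inf\{\alpha\in[0,1]:\alpha u\in K\}$.

The operator of Corollary 3.1 has all these properties. Take $\tau=1$ and data for which the convergence is only weak. Then $f\ne0$, since $\Sigma(0)=\emptyset$. By (1.3), the number $2c=\langle f,z\rangle=\int a(\nabla z)\cdot\nabla z$ is positive and independent of $z\in S_f$. The half-space $K=\{u:\langle f,u\rangle\ge c\}$ contains $S_f$ and a tail of $\{u_n\}$, and $h(u_n)\to1/2$. This tail satisfies the hypotheses above but does not converge strongly.

Theorem 3.1(i) restores strong convergence for the filtration problem under the sign condition. The limit need not have minimum norm, because every solution is a stationary point of (1.5).

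## 4 Conclusion

For filtration with a limiting gradient, the unmodified Krasnoselskii process with step size satisfying (1.6) converges strongly in $W_0^{1,p}(\Omega)$, for every $1<p<\infty$, whenever the source changes sign only on a null set. For smooth laws in dimension at least two, strong convergence fails for suitable starting points and suitable arbitrarily small smooth sources. This failure is shared by all Fejér methods. When $p\ne2$, $d\ge2$, and $|\Sigma(f)|>0$, we do not know whether the whole sequence must still converge weakly.
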